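\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,tabularx,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Vp}{V_{\mathrm{pos}}}
\newcommand{\Vi}{V_{\mathrm{int}}}
\newcommand{\tO}{\widetilde O}
\newcommand{\fs}{\mathfrak s}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Nonlinear Optimizer Memory Sets a Whole-Run Floor\\ on Shuffle Noise at Small Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimizer memory makes a short window of training sensitive to data order at first order in the learning rate. We determine what remains of this sensitivity at the end of a run. A fixed dataset of $n$ examples is reshuffled, or shuffled once, for at most polynomially many epochs. The loss is smooth and may be nonconvex. The optimizer forgets geometrically; examples are momentum SGD and AdamW with gradient second moments bounded below. Dimension, batch size and decay rates are fixed as $n$ grows. Step sizes are deterministic, at most $n^{-\alpha}$ for some $\alpha>0$, and not concentrated on a few positions of a reused permutation. When the mean trajectory runs for bounded training time or is linearly stable, we show that the leading variance of a smooth readout is a sum of two explicit terms. The first is positional and is the part that additive data attribution can explain. The second comes from interactions between examples in the optimizer state and vanishes for linear momentum. For runs that converge to a stable equilibrium, the interactions set a sharp variance floor that no schedule in this range and no bounded-weight checkpoint average can beat. The floor is inversely proportional to the number of steps under reshuffling and does not fall with extra epochs under a single shuffle. Its covariance matrix is nonzero for AdamW whenever some gradient coordinate varies in magnitude across minibatches.
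\end{abstract}

\section{Introduction}
\label{sec:intro}

If the same data are trained on with two different shuffle seeds, how far apart are the final models? The difference can decide a fine-tuning comparison \citep{dodge}. \citet{sweeney} identified a mechanism inside the optimizer. Buffers that advance once per step give a gradient a weight that depends on its position, so reordering a window of fixed length changes the parameters at order $\eta$ instead of $\eta^2$. That paper computes the resulting variance for AdamW with a frozen preconditioner and proposes it for error bars and positional attribution. Its extension to many windows is a linearized accounting that applies while the total training time is small.

A complete run raises three further questions. What is its shuffle variance? Can a better schedule or checkpoint average remove that variance? Can the effect of a shuffle be explained by giving each example a score for the position in which it appeared?

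We answer these questions for large datasets and small steps, in fixed dimension and under a stability condition. The leading variance is
\[
\Vp+\Vi .
\]
The \emph{positional variance} $\Vp$ measures how the influence of an example changes across an epoch. The \emph{interaction variance} $\Vi$ measures how that influence depends on the neighboring examples. The best additive attribution leaves $\Vi$ unexplained.

The two terms behave differently. At a stable equilibrium, a constant step size with uniform averaging removes $\Vp$ to leading order. The interactions impose a lower bound on every small-step schedule and every bounded-weight average that converges there, and we find its exact constant. For linear momentum that constant is zero. Indeed, over one epoch with a continuous schedule and bounded training time, momentum has the same leading shuffle variance as SGD. For AdamW the floor is generically positive, and it comes from the fluctuations of the preconditioner that the local formula freezes. Table~\ref{tab:scope} lists the results.

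\begin{table}[ht]
\centering\small
\caption{Results and their scope. Dimension and batch size are fixed. The first four rows assume fading memory and small deterministic steps.}
\label{tab:scope}
\begin{tabularx}{\linewidth}{>{\raggedright\arraybackslash}p{0.31\linewidth}>{\raggedright\arraybackslash}p{0.16\linewidth}>{\raggedright\arraybackslash}X}
\toprule
Result & Main object & Scope\\
\midrule
Whole-run variance (Theorem~\ref{thm:main}) & $\Vp+\Vi$ & Stable mean path or bounded training time; no convexity.\\
Limit of additive attribution (Theorem~\ref{thm:main}) & $\Vi$ & Same setting; all example-by-position scores.\\
Momentum matches SGD (Corollary~\ref{cor:epoch}) & Single-epoch integral & Continuous schedule; bounded training time.\\
Sharp floor (Theorem~\ref{thm:floor}) & $A^{-1}\Gamma A^{-\top}$ & Convergence to a stable equilibrium; no regularity of the schedule.\\
AdamW has a floor (Proposition~\ref{prop:adam}) & $\Gamma_{jj}>0$ & $\beta_1,\beta_2\in(0,1)$; gradient magnitude not constant.\\
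\bottomrule
\end{tabularx}
\end{table}

\section{The whole-run variance theorem}
\label{sec:main}

The dataset consists of examples $1,\dots,n$, and the batch size $B$ divides $n$. A run of $E$ epochs has $N=En/B$ steps. A \emph{slot} is an entry of a random permutation, and the $n$ slots of one permutation form a \emph{group}. Under \emph{reshuffling} there are $M=En$ slots, filled by $E$ independent uniform permutations. Under a \emph{single shuffle} there are $M=n$ slots, read again in each epoch. Each step reads the next $B$ slots. We write $z_i$ for the example in slot $i$ and $N_*=M/B$.

The symbols $\E$ and $\Var$ refer to the shuffle, with the dataset held fixed. A subscript $0$ refers to the reference law under which the $z_i$ are independent and uniform.

After eliminating its buffers, an optimizer on $\mathbb R^d$ takes the form
\begin{equation}
\label{eq:update}
\theta_t=\theta_{t-1}-\eta_tU_t(\theta_0,\dots,\theta_{t-1};z),
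\end{equation}
where $\theta_0$ is deterministic and $U_t$ depends on the first $t$ batches. The map $U_t(\vartheta;z)$ can be evaluated on any path $\vartheta$ and any sequence of batches.

\begin{assumption}[Fading memory]
\label{as:memory}
There are a set $\Theta\subset\mathbb R^d$ and constants $L\ge2$, $\rho\in(0,1)$ such that the following hold for all paths within distance one of $\Theta$ and all $1\le k\le t$.
\begin{enumerate}[label=(\alph*),nosep]
\item $|U_t|\le L$ and $|U_t(\vartheta;z)-U_t(\vartheta';z)|\le L\sum_{s<t}\rho^{t-s}|\vartheta_s-\vartheta'_s|$.
\item Changing batches other than the last $k$ changes $U_t$ by at most $L\rho^k$.
\item For each path $\vartheta$ in $\Theta$ there is an event, determined by the last $k$ batches, of probability at least $1-L\rho^k$ under independent sampling. On this event $U_t$ is $C^2$ in the max-norm ball of radius $L^{-k}$ around $\vartheta$, with second derivative at most $L^k$.
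\end{enumerate}
\end{assumption}

Condition (c) accommodates the square root in AdamW, which is not smooth at zero. Proposition~\ref{prop:adam} verifies the assumption for AdamW. For SGD and fixed-$\beta$ momentum it follows directly from bounds on the first three derivatives of the losses.

The output is a combination of checkpoints, measured by a readout such as a held-out loss:
\[
Y=\psi\Bigl(\sum_{t=1}^Nw_t\theta_t\Bigr).
\]
Training time is $\tau_t=\sum_{s\le t}\eta_s$. A \emph{stretch} is an interval of steps whose step sizes sum to at most one.

\begin{assumption}[Small steps]
\label{as:steps}
The $\eta_t$ and $w_t$ are deterministic. For some $\alpha\in(0,1)$, we have $0\le\eta_t\le n^{-\alpha}$ and $E\le n^{1/\alpha}$. Under a single shuffle, the steps of any stretch that read a given slot have total step size at most $n^{-\alpha}$. The sum $\sum_t|w_t|$, the function $\psi$ and its first two derivatives are bounded by $\Lambda\ge1$.
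\end{assumption}

\paragraph{Replay along the mean path.}
Define the deterministic \emph{mean path} $\bar\theta$ and the replayed update $X_t$ recursively by
\[
\bar\theta_0=\theta_0,\qquad X_t(z)=U_t(\bar\theta;z),\qquad \bar\theta_t=\bar\theta_{t-1}-\eta_t\E_0X_t .
\]
The replay evaluates gradients on the mean path and lets all buffers evolve. Let $D_t(z)$ be the derivative of $x\mapsto U_t(\bar\theta+x;z)$ at zero, where the vector $x$ is added to every point of the path. Set $D_t=0$ where this derivative does not exist. Put
\[
A_t=\E_0D_t,\qquad J_{t,s}=(I-\eta_tA_t)\cdots(I-\eta_{s+1}A_{s+1}),\qquad J_{s,s}=I.
\]

\begin{assumption}[Stable mean path]
\label{as:stable}
The mean path stays in $\Theta$, and $\norm{J_{t,s}}\le\Lambda e^{-\mu(\tau_t-\tau_s)}$ for some $\mu>0$ and all $s\le t$.
\end{assumption}

The $A_t$ are bounded, so the inequality is automatic when $\tau_N$ is bounded, whatever the curvature. Section~\ref{sec:floor} verifies it for long runs that approach a stable equilibrium.

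The endpoint weight of step $s$ and the \emph{replay statistic} are
\begin{equation}
\label{eq:S}
K_s=\eta_s\nabla\psi\Bigl(\sum_tw_t\bar\theta_t\Bigr)^{\!\top}\sum_{t\ge s}w_tJ_{t,s},
\qquad S=-\sum_{s=1}^NK_sX_s .
\end{equation}
Let $a_i(x)=\E_0[S\mid z_i=x]-\E_0S$ be the effect of putting example $x$ in slot $i$. Let $\bar a_i$ be the average of these functions over the group of $i$. With $\norm{a}^2=n^{-1}\sum_xa(x)^2$, define
\begin{equation}
\label{eq:V}
\Vp=\sum_{i=1}^M\norm{a_i-\bar a_i}^2,\qquad \Vi=\Var_0S-\sum_{i=1}^M\norm{a_i}^2 .
\end{equation}
Both are squared norms of orthogonal projections of $S$ under the reference law. Errors are measured against the scale $\fs$ given by
\[
\bar K_s=\eta_s\sum_{t\ge s}|w_t|e^{-\mu(\tau_t-\tau_s)/2},\qquad
\kappa_i=\sum_{s\text{ reads }i}\bar K_s,\qquad
\fs^2=\frac1M+\sum_i\kappa_i^2 .
\]
For example, $\fs^2$ is of order $1/N_*$ when $\eta_t=O(1/N)$.

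\begin{theorem}[Whole-run shuffle variance]
\label{thm:main}
Under Assumptions~\ref{as:memory}--\ref{as:stable}, the following hold for every dataset. The exponent $c>0$ and the implied constants depend only on $d,B,L,\rho,\alpha,\Lambda,\mu$.
\begin{enumerate}[label=(\roman*)]
\item $\Var Y=\Vp+\Vi+O(n^{-c}\fs^2)$.
\item Minimizing over all functions $\varphi_i$ on the examples,
\begin{equation}
\label{eq:attr}
\min_{\varphi_1,\dots,\varphi_M}\Var\Bigl(Y-\sum_i\varphi_i(z_i)\Bigr)=\Vi+O(n^{-c}\fs^2).
\end{equation}
\item Put $\sigma^2=\Vp+\Vi$. If $n\to\infty$ with $\sigma\ge\fs/\Lambda$ and $\max_i\kappa_i\le n^{-\alpha}\sigma$, then $(Y-\E Y)/\sigma$ converges in law to a standard normal variable.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
When $\alpha$ is small, the error of a direct linearization can be much larger than the shuffle noise. We therefore compare two runs that differ by one swap. With very high probability, the swap changes $Y-S$ by only a fraction $n^{-c}$ of the weight carried by the steps it affects. This bounds the variance of $Y-S$ without bounding its mean. The replay $S$ is nearly a sum of functions of short windows. Sampling without replacement removes its component $\sum_i\bar a_i(z_i)$ and leaves the rest of its variance almost unchanged. Appendices~\ref{app:swaps}--\ref{app:main} give the proof.
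\end{proof}

\paragraph{Linear buffers.}
For SGD, momentum, and AdamW with a frozen preconditioner, $X_t$ is a sum of functions of single slots. Hence $\Vi=0$. To compare optimizers more explicitly, we pass to their stationary updates.

\begin{definition}[Fixed clock]
\label{def:clock}
The optimizer has a \emph{fixed clock} if there is a function $u$ of a parameter and an infinite history of batches, symmetric within each batch, such that
\[
|U_t(\theta,\dots,\theta;z)-u_t(\theta)|\le L\rho^t
\]
for all $\theta$ within distance one of $\Theta$. Here $u_t(\theta)$ is $u$ applied to batches $t,t-1,\dots$, with the batches before the first chosen arbitrarily.
\end{definition}

For an infinite independent stream, let $y^\perp=y-\E_0y-\sum_i(\E_0[y\mid z_i]-\E_0y)$ be the non-additive part of $y$. Define
\begin{equation}
\label{eq:stationary}
h(\theta)=\E_0u_1(\theta),\quad
\phi(\theta;x)=\sum_{t\ge1}\bigl(\E_0[u_t(\theta)\mid z_1=x]-h(\theta)\bigr),\quad
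\Gamma(\theta)=\sum_{t\in\mathbb Z}\E_0\bigl[u_0^\perp(\theta)u_t^\perp(\theta)^\top\bigr].
\end{equation}
These are the mean update, the total effect of one example, and the long-run covariance of the interactions. Both series converge geometrically, and $h$ is differentiable on $\Theta$ by Lemma~\ref{lem:stationary}.

\begin{corollary}[One epoch]
\label{cor:epoch}
Let a fixed-clock optimizer satisfy Assumption~\ref{as:memory}. Take $E=1$, $Y=\psi(\theta_N)$ with $\psi$ as in Assumption~\ref{as:steps}, and $\eta_t=\gamma(t/N)/N$ for a fixed continuous $\gamma\ge0$. On $[0,1]$, solve
\[
\vartheta'=-\gamma h(\vartheta),\quad\vartheta(0)=\theta_0,\qquad
q'=\gamma\,Dh(\vartheta)^\top q,\quad q(1)=\nabla\psi(\vartheta(1)).
\]
Suppose that $\Theta$ contains the $1/\Lambda$-neighborhood of $\vartheta$. With $a_s(x)=\gamma(s)q(s)^\top\phi(\vartheta(s);x)$,
\begin{equation}
\label{eq:epoch}
N\Var Y=B\int_0^1\Bigl\lVert a_s-\int_0^1a_r\,dr\Bigr\rVert^2ds+\int_0^1\gamma(s)^2q(s)^\top\Gamma(\vartheta(s))q(s)\,ds+o(1).
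\end{equation}
If the right side stays away from zero, $Y$ is asymptotically normal.
\end{corollary}

The first term has the form of a variance against a Brownian bridge, which is pinned because every example is used once. The second has the form of a variance against a Brownian motion, since a shuffle does not fix which examples are neighbors.

For normalized momentum, $u_t=(1-\beta)\sum_{k\ge0}\beta^kg_{t-k}$, where $g_t$ is the batch gradient. Then $h$ and $\phi$ do not depend on $\beta$, and $\Gamma=0$. So the leading terms of Eq.~\eqref{eq:epoch} are those of SGD, although the two optimizers have different exponents on a short window.

\section{AdamW and the whole-run variance floor}
\label{sec:floor}

We now minimize the shuffle variance over schedules and checkpoint averages. Some requirement of progress is needed, since a run that does not move has no noise. We require convergence to an equilibrium, and replace Assumption~\ref{as:stable} by a condition that does not involve the schedule.

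\begin{assumption}[Attracting equilibrium]
\label{as:eq}
The optimizer has a fixed clock. The set $\Theta$ contains the $1/\Lambda$-neighborhood of the solution of $\vartheta'=-h(\vartheta)$, $\vartheta(0)=\theta_0$. There is a zero $\theta_*$ of $h$ such that, with $A=Dh(\theta_*)$, both $|\vartheta(\tau)-\theta_*|$ and $\norm{e^{-\tau A}}$ are at most $\Lambda e^{-\mu\tau}$ for $\tau\ge0$.
\end{assumption}

Define
\begin{equation}
\label{eq:sigma}
\sigma_*^2=\nabla\psi(\theta_*)^\top A^{-1}\Gamma(\theta_*)A^{-\top}\nabla\psi(\theta_*).
\end{equation}

\begin{theorem}[Sharp floor]
\label{thm:floor}
Consider any sequence of datasets and runs with $n\to\infty$ that satisfies Assumptions~\ref{as:memory}, \ref{as:steps} and~\ref{as:eq} with fixed constants. Suppose that
\begin{equation}
\label{eq:converged}
\sum_tw_t=1,\qquad \sum_{t:\tau_t\le T}|w_t|\to0\quad\text{for every fixed }T.
\end{equation}
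Then
\begin{equation}
\label{eq:floor}
\Var Y\ge\frac{\sigma_*^2-o(1)}{N_*},\qquad
N_*=\begin{cases}En/B&\text{under reshuffling},\\ n/B&\text{under a single shuffle}.\end{cases}
\end{equation}
If $\eta_t=\eta$ is constant, $\eta N\to\infty$ and $w_t=1/N$, then $\Var Y$ and the minimum in Eq.~\eqref{eq:attr} both equal $(\sigma_*^2+o(1))/N_*$.
\end{theorem}

\begin{proof}[Proof sketch]
Convergence forces $\sum_sK_s=\nabla\psi(\theta_*)^\top A^{-1}+o(1)$, however the weight is spread over time. This fixes the covariance of $Y$ with the time average of the interactions $u_t^\perp$, and that covariance bounds the variance from below. The errors are controlled by the total weight $\sum_s\bar K_s$, which is bounded even for irregular schedules. Constant steps with uniform averaging spread the weight evenly and attain the bound. See Appendix~\ref{app:floor}.
\end{proof}

The schedule may warm up, decay, restart or oscillate, and the weights $w_t$ may be negative. When $\sigma_*^2$ is bounded below, the last assertion says that additive attribution explains a vanishing fraction of the noise in the uniformly averaged run.

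\paragraph{AdamW.}
AdamW \citep{adamw} uses $U_t=\hat m_t/(\sqrt{\hat v_t}+\epsilon)+\lambda\theta_{t-1}$ coordinatewise. Here $\hat m_t$ and $\hat v_t$ are the bias-corrected moving averages of the batch gradient and its square, started at zero, with decay rates $\beta_1$ and $\beta_2$. Let $g(\theta)$ be the mean gradient of $B$ independent uniform examples.

\begin{proposition}[The AdamW floor]
\label{prop:adam}
Fix $\beta_1,\beta_2\in(0,1)$, $\epsilon>0$ and $\lambda\ge0$. Let $\Theta$ lie in a fixed ball. Suppose that the first three derivatives of every example's loss are bounded by $G$ within distance two of $\Theta$, and that $\E_0g_j^2\ge\delta>0$ on $\Theta$ for every coordinate $j$.
\begin{enumerate}[label=(\roman*)]
\item AdamW satisfies Assumption~\ref{as:memory} and has a fixed clock, with constants independent of the dataset.
\item If $\Var_0(g_j^2)\ge\delta$ at $\theta\in\Theta$, then $\Gamma_{jj}(\theta)\ge c$, where $c>0$ depends only on $\beta_1,\beta_2,\epsilon,B,G,\delta$.
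\item If $\E_0g_j=0$ at $\theta\in\Theta$ and $\sigma_j^2=\E_0g_j^2$, then as $\beta_2\to1$ with $\beta_1$ and $\epsilon$ fixed,
\begin{equation}
\label{eq:size}
\Gamma_{jj}(\theta)=\frac{(1-\beta_2)\Var_0(g_j^2)}{8(\sigma_j+\epsilon)^4}+O\bigl((1-\beta_2)^{3/2}\bigr).
\end{equation}
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:adam}. We have $\operatorname{tr}(A^{-1}\Gamma A^{-\top})\ge\Gamma_{jj}/\norm A^2$. So if (ii) applies at $\theta_*$, the floor is bounded below for a readout that locally equals a suitable parameter coordinate.

For a concrete instance, take losses $(\theta-x)^2/2$ with $x=\pm1,\pm2$ in equal numbers, $B=1$, $\lambda=0$ and $\beta_1=\beta_2$. The stationary buffers satisfy $m^2\le v$, which gives $\partial_\theta u\ge\epsilon/(\sqrt v+\epsilon)^2$. By symmetry $h(0)=0$. Thus Assumption~\ref{as:eq} holds from any fixed starting point, and (ii) applies.

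\paragraph{Size of the floor.}
For centered gradients with kurtosis three and $\epsilon\ll\sigma_j$, Eq.~\eqref{eq:size} gives $\Gamma_{jj}\approx(1-\beta_2)/4$. The full long-run variance of the normalized update is close to one in this regime. The floor is therefore a small fixed fraction of the noise of sampling with replacement, and that fraction grows with the kurtosis. It becomes the leading term once averaging has removed the positional noise.

\section{Related work}
\label{sec:related}

\paragraph{Order expansions.}
The closest work is \citet{sweeney}, from which we take the question, the fixed-clock viewpoint and the use of replay. Our replay follows the mean path through the whole run and retains the second-moment dynamics. \citet{dherin} describes memoryless order effects by Lie brackets, and \citet{shaw} analyze reshuffled momentum as a splitting method. \citet{cattaneo} study how minibatch noise without replacement changes Adam's implicit bias. \citet{lee} characterize exact order invariance for learners whose state is a parameter and a counter.

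\paragraph{Limit theorems and reshuffling.}
Averaging methods for stochastic approximation are classical \citep{bmp,polyak}. The function $h$ is the Adam vector field of \citet{dj24}, up to sign and weight decay. Central limit theorems for averaged Adam-type methods under independent sampling are proved by \citet{dj26} and \citet{an}. Those results include the randomness of which examples are drawn. We hold the dataset fixed, identify the part of the variance that shuffling leaves, and minimize it over schedules. The small-step equivalence of momentum and SGD is known under independent sampling \citep{wang}. Analyses of reshuffled SGD and Adam such as \citet{gurbuz}, \citet{safran} and \citet{zhang} concern optimization error.

\paragraph{Permutation statistics and attribution.}
We use the orthogonal decomposition and the permutation variance formula of \citet{h48,h51}, the projection method of \citet{hajek}, the swap martingale of \citet{maurey}, and the martingale approximation of \citet{gordin}. Lemma~\ref{lem:local} is in the tradition of serial rank statistics \citep{ww,hallin}. The optimality of flat weights parallels the efficiency of the sample mean among linear estimators for a stationary series \citep{grenander}. Endpoint weights like $K_s$ appear in the influence analysis of \citet{hara}. \citet{saunshi} identify the error of linear models of data \emph{subsets} with higher-order Fourier mass. Equation~\eqref{eq:attr} computes the corresponding error for data \emph{orders} from the optimizer dynamics.

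\section{Discussion}
\label{sec:discussion}

On a short window, optimizers are separated by whether they have a buffer. The floor of a converged run depends instead on whether the accumulated update is additive in the examples. Momentum redistributes a gradient over later steps without changing its total effect. In AdamW the total effect depends on the neighboring gradients, and using every example once per epoch does not balance these interactions.

\paragraph{Scope.}
The results are asymptotic in $n$, and their constants depend on the dimension and the memory length. In particular, an epoch must be long compared with $1/(1-\beta_2)$. We do not treat step sizes bounded away from zero, schedules chosen from the observed run, long unstable trajectories, or discontinuous updates such as Lion. The floor vanishes for a readout whose gradient at $\theta_*$ is zero. We report no experiments.

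\paragraph{Practical use.}
Theorem~\ref{thm:main} supplies the variance and the normal approximation used in a seed-budget calculation, and Theorem~\ref{thm:floor} limits how far scheduling and averaging can lower that variance. The floor can still be lowered in other ways. Reshuffling divides it by the number of epochs, and in the setting of Eq.~\eqref{eq:size} the interaction variance falls in proportion to $1-\beta_2$.

\appendix
\section{Proofs and Derivations}

Throughout, $n$ is large. The constants $C,c>0$ may change from line to line and depend only on the constants in the assumptions. The notation $\tO$ hides powers of $\log n$. A quantity is \emph{negligible} if it is smaller than every power of $1/n$. Since $M$ and $N$ are polynomial in $n$, negligible errors may be summed over slots and steps.

Put $\ell=\lceil\log^2n\rceil$. A tilde on $X_t$ or $u_t$ means that all examples before the last $\ell$ batches are replaced by example $1$. By Assumption~\ref{as:memory}(b), this causes a negligible error.

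Every interval of steps splits into stretches, all but one of which have total step size at least $1/2$. Summing geometric series over these stretches gives
\begin{equation}
\label{eq:mass}
|K_s|\le C\bar K_s,\qquad \sum_i\kappa_i=B\sum_s\bar K_s\le C,\qquad \max_i\kappa_i\le Cn^{-\alpha}.
\end{equation}

\subsection{Swaps and martingale increments}
\label{app:swaps}

For slots $i,j$ in one group, let $z^{ij}$ be $z$ with these two entries exchanged. Write
\[
\Delta_iF=\E[F\mid z_1,\dots,z_i]-\E[F\mid z_1,\dots,z_{i-1}].
\]

\begin{lemma}
\label{lem:swap}
Let $p\in\{2,\infty\}$, and suppose that $\norm{F(z)-F(z^{ij})}_{L^p}\le\xi_i+\xi_j$ for all such $i,j$. Then the sequence $(\norm{\Delta_iF}_{L^p})_i$ has $r$-norm $\tO(\norm\xi_r)$ for $r=1,2,\infty$. In particular, $\Var F=\tO(\norm\xi_2^2)$.
\end{lemma}

\begin{proof}
Choose $j_i$ independently and uniformly among the slots $j\ge i$ in the group of $i$. Given $z_1,\dots,z_i$, the arrangement $z^{ij_i}$ is uniform among those that begin with $z_1,\dots,z_{i-1}$. Hence
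\begin{equation}
\label{eq:doob}
\Delta_iF=\E[F(z)-F(z^{ij_i})\mid z_1,\dots,z_i],
\end{equation}
and $\norm{\Delta_iF}_{L^p}\le\xi_i+\E\xi_{j_i}$. The matrix $(\Pr(j_i=j))_{i,j}$ has row sums one and column sums at most $1+\log n$. Its norm on each of the three sequence spaces is therefore at most $1+\log n$.
\end{proof}

\subsection{Local permutation statistics}

A \emph{local statistic with bounds $b$} is a sum $F=\sum_kf_k$ in which $|f_k|\le b_k$, each $f_k$ depends on a set $I_k$ of $\tO(1)$ slots, and each slot lies in $\tO(1)$ of these sets. Lemma~\ref{lem:swap} applies to it with $p=\infty$ and
\[
\xi_i=2\sum_{k:i\in I_k}b_k,\qquad \norm\xi_r=\tO(\norm b_r).
\]
Let $\Vp(F)$ and $\Vi(F)$ be the quadratic forms in Eq.~\eqref{eq:V} with $F$ in place of $S$. With two arguments they denote the associated bilinear forms.

\begin{lemma}
\label{lem:local}
Let $F,F'$ be local statistics with bounds $b,b'$.
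\begin{enumerate}[label=(\roman*),nosep]
\item For $(r,r')=(2,2)$ or $(1,\infty)$,
\[
\Cov(F,F')=\Vp(F,F')+\Vi(F,F')+\tO\bigl(n^{-1}\norm b_r\norm{b'}_{r'}\bigr).
\]
\item $\min_\varphi\Var(F-\sum_i\varphi_i(z_i))=\Vi(F)+\tO(n^{-1}\norm b_2^2)$.
\item $\Var\sum_i(\Delta_iF)^2=\tO(\norm b_\infty^2\norm b_2^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $f$ depend on $\tO(1)$ slots. Let $Z$ count the pairs of these slots that lie in one group and contain the same example. On these slots, the shuffle law is the reference law conditioned on $Z=0$. Since $\E_0Z=\tO(1/n)$,
\begin{equation}
\label{eq:coll1}
|\E f-\E_0f|=\tO(\norm f_\infty/n).
\end{equation}
Say that $f$ has \emph{order at least $m$} if, under the reference law, it is orthogonal to every function of fewer than $m$ slots. Orders add under products of functions of disjoint sets of slots. If $f$ has order at least three, then $\E_0[f(1-Z)]=0$. Also $|\mathbf 1_{\{Z=0\}}-1+Z|\le\binom Z2$, and two distinct pairs both collide with probability $n^{-2}$. For such $f$ it follows that
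\begin{equation}
\label{eq:coll2}
|\E f|=\tO(\norm f_\infty/n^2).
\end{equation}

Split each $f_k$ into its reference mean, its centered additive part, and a remainder of order at least two. Each part is $\tO(b_k)$. Do the same for $F'$. The additive parts sum to $\sum_ia_i(z_i)$ and $\sum_ia_i'(z_i)$. For distinct slots in one group, $\E[a_i(z_i)a'_j(z_j)]=-\langle a_i,a'_j\rangle/(n-1)$. The covariance of the two additive sums is therefore $\frac n{n-1}\Vp(F,F')$. This differs from $\Vp(F,F')$ by an error of the stated size.

Every other covariance pairs a part of some $f_k$ with a part of some $f'_l$, and at least one of the two parts is a remainder. The corresponding reference covariances sum to $\Vi(F,F')$. There are three cases.
\begin{itemize}[nosep]
\item If $I_k$ and $I_l'$ meet, Eq.~\eqref{eq:coll1} bounds the difference between the two covariances by $\tO(b_kb_l'/n)$. Each index has $\tO(1)$ such partners.
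\item If the sets are disjoint but meet a common group, the product has order at least three. The reference covariance is zero, and Eqs.~\eqref{eq:coll1}--\eqref{eq:coll2} bound the shuffle covariance by $\tO(b_kb_l'/n^2)$. Each index has $\tO(n)$ such partners.
\item Otherwise both covariances are zero.
\end{itemize}
The coefficients of $b_kb_l'$ in the error thus have row and column sums $\tO(1/n)$, which proves (i).

(ii) Put $\varphi_i^0(x)=\E[F\mid z_i=x]-\E F$. This array sums to zero over $x$ and over the slots of each group. Therefore
\[
\E\Bigl[\sum_j\varphi_j^0(z_j)\Bigm| z_i=x\Bigr]=\frac n{n-1}\varphi_i^0(x),
\]
and $\varphi_i=\frac{n-1}n\varphi_i^0$ is a minimizer. Swapping $i$ with a uniform slot of its group shows that $|\varphi_i|$ is at most $\xi_i$ plus the group average of $\xi$. So $F-\sum_i\varphi_i(z_i)$ is local, with bounds of $2$-norm $\tO(\norm b_2)$. Subtracting an additive function does not change $\Vi$, so (i) gives the lower bound. Taking $\varphi_i=a_i$ gives the upper bound.

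(iii) Let $\mathcal I(i)$ consist of $i$ and all slots that share a set $I_k$ with it. This relation is symmetric, and $|\mathcal I(i)|=\tO(1)$. Let $\pi_i$ be a uniform group-preserving permutation of the slots after $i$, independent of $j_i$. By Eq.~\eqref{eq:doob}, $\Delta_iF(z)$ is the average over $\pi_i,j_i$ of $F(y)-F(y^{ij_i})$, where $y=z\circ\pi_i$. This difference is bounded by $\xi_i+\xi_{j_i}$ and depends only on the entries of $y$ in $\mathcal I(i)\cup\mathcal I(j_i)$.

Replacing $z$ by $z^{kl}$ changes $y$ only at $\pi_i^{-1}(k)$ and $\pi_i^{-1}(l)$. It therefore changes $\sum_i(\Delta_iF)^2$ by at most $C\norm\xi_\infty(x_k+x_l)$, where
\[
x_k=\sum_i\E\bigl[(\xi_i+\xi_{j_i})\mathbf 1\{\pi_i^{-1}(k)\in\mathcal I(i)\cup\mathcal I(j_i)\}\bigr].
\]
The map $\xi\mapsto x$ is linear with nonnegative entries. Summing over $k$ shows that its column sums are $\tO(1)$.

For its row sums, take $\xi\equiv1$. For any fixed slot $k'$, the expected number of $i$ with $k'\in\mathcal I(i)\cup\mathcal I(j_i)$ is $\tO(1)$. With $k'=k$, this bounds the terms $i\ge k$. Averaged over $k'$ in the group of $k$, it bounds the terms with $i$ in an earlier group. For $i<k$ in the same group, $\pi_i^{-1}(k)$ is uniform on the slots of that group after $i$. These terms sum to $\tO(\sum_{m<n}1/m)=\tO(1)$.

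The Schur test gives $\norm x_2=\tO(\norm\xi_2)$, and Lemma~\ref{lem:swap} proves (iii).
\end{proof}

\subsection{Comparison of the run with its replay}

\begin{proposition}
\label{prop:replay}
Under Assumptions~\ref{as:memory}--\ref{as:stable}, the remainder $R=Y-S$ satisfies
\[
\Var R\le Cn^{-c}\fs^2,\qquad \sum_i\norm{\Delta_iR}_{L^2}\le Cn^{-c}.
\]
\end{proposition}

\begin{proof}
Put $r=n^{-\alpha/4}$ and $k=\lfloor\alpha\log n/(8\log L)\rfloor$, so that $L^k\le n^{\alpha/8}$. For $t\ge k$, let $\mathcal S_t$ be the event of Assumption~\ref{as:memory}(c) for the path $\bar\theta$ and this $k$. For $t<k$, let it be empty. Put $\omega_t=n^{-\alpha/8}+\mathbf 1_{\mathcal S_t^c}$.

\emph{Step 1: good orders.}
Call $z$ good if, for every stretch $I$,
\begin{equation}
\label{eq:good}
\Bigl|\sum_{t\in I}\eta_t(X_t-\E_0X_t)\Bigr|\le Cn^{-\alpha/3},\qquad
\Bigl\lVert\sum_{t\in I}\eta_t(D_t-A_t)\Bigr\rVert+\sum_{t\in I}\eta_t\omega_t\le Cn^{-c}.
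\end{equation}
We show that this fails with negligible probability.

Let $y_t$ be bounded functions of the last $\ell$ batches. By Assumption~\ref{as:steps}, the sum $\sum_I\eta_ty_t$ satisfies Lemma~\ref{lem:swap} with $\norm\xi_\infty=\tO(n^{-\alpha})$ and $\norm\xi_1=\tO(1)$. Thus $\norm\xi_2^2=\tO(n^{-\alpha})$. By Azuma's inequality and Eq.~\eqref{eq:coll1}, the sum is within $n^{-\alpha/3}$ of its reference mean except with negligible probability. There are at most $N^2$ stretches.

This applies to $\mathbf 1_{\mathcal S_t^c}$ and to the entries of $\tilde X_t$. It also applies to $D_t\mathbf 1_{\mathcal S_t}$ after a negligible change. Indeed, on $\mathcal S_t$, replacing the old batches changes $x\mapsto U_t(\bar\theta+x;z)$ by a function of size at most $L\rho^\ell$ and second derivative at most $2L^k$. A difference quotient with increment $\rho^{\ell/2}$ shows that the derivative of this function at zero is negligible.

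Finally, $\norm{D_t}\le C$, the reference probability of $\mathcal S_t^c$ is at most $Cn^{-c}$ for $t\ge k$, and $\tau_k=\tO(n^{-\alpha})$. These facts give Eq.~\eqref{eq:good}.

\emph{Step 2: propagators.}
Fix a good $z$. Let $\hat J_{t,s}$ be the product defining $J_{t,s}$ with each $A_j$ replaced by $D_j$. Then
\[
\hat J_{t,s}-J_{t,s}=-\sum_{j=s+1}^tJ_{t,j}\,\eta_j(D_j-A_j)\,\hat J_{j-1,s}.
\]
Put $\hat\Lambda=\max_{s\le t}e^{3\mu(\tau_t-\tau_s)/4}\norm{\hat J_{t,s}}$. On a stretch, each of the two outer factors has total variation in $j$ at most $C$ times its largest norm. Summation by parts on each stretch, with Eq.~\eqref{eq:good}, and a geometric sum over stretches give
\begin{equation}
\label{eq:prop}
\norm{\hat J_{t,s}-J_{t,s}}\le Cn^{-c}\hat\Lambda\,e^{-3\mu(\tau_t-\tau_s)/4}.
\end{equation}
Hence $\hat\Lambda\le\Lambda+Cn^{-c}\hat\Lambda$, so $\hat\Lambda\le2\Lambda$.

\emph{Step 3: differences of updates.}
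Let $\vartheta,\vartheta'$ be within $r$ of $\bar\theta$ before step $t$. Put $\delta=\vartheta-\vartheta'$ and $\mathcal M_t=\sum_{1\le s<t}\rho^{t-s}|\delta_s-\delta_{s-1}|$. Then
\begin{equation}
\label{eq:lin}
U_t(\vartheta;z)-U_t(\vartheta';z)=D_t\delta_{t-1}+y_t,\qquad |y_t|\le C(\omega_t|\delta_{t-1}|+\mathcal M_t).
\end{equation}
To see this, replace $\vartheta$ by the shifted path $\vartheta'+\delta_{t-1}$. By Assumption~\ref{as:memory}(a), the cost is at most $L\sum_{s<t}\rho^{t-s}|\delta_s-\delta_{t-1}|\le C\mathcal M_t$. The shifted path is within $3r<L^{-k}$ of $\bar\theta$. On $\mathcal S_t$, Taylor's theorem bounds the remaining error by $3rL^k|\delta_{t-1}|$. Off $\mathcal S_t$, the Lipschitz bound gives $C|\delta_{t-1}|$.

\emph{Step 4: the run stays near the mean path.}
We show by induction that $\delta_t=\theta_t-\bar\theta_t$ satisfies $|\delta_t|\le r$ for good $z$. If this holds before step $t$, Eq.~\eqref{eq:lin} gives
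\[
\delta_t=-\sum_{s\le t}\hat J_{t,s}\eta_s(X_s-\E_0X_s+y_s).
\]
The terms $X_s-\E_0X_s$ contribute at most $Cn^{-\alpha/3}$, again by summation by parts. Since the updates are bounded, $\mathcal M_s\le Cn^{-\alpha}$. The terms $y_s$ therefore contribute at most $C(n^{-c}r+n^{-\alpha})$. The total is less than $r$.

\emph{Step 5: one swap.}
Suppose that $z$ and $z'=z^{ij}$ are both good, with runs $\theta$ and $\theta'$. Now let $\delta=\theta-\theta'$, and put
\[
v_t=U_t(\theta';z)-U_t(\theta';z'),\qquad \bar v_t=X_t(z)-X_t(z'),\qquad
\chi_t=\sum_{\substack{s\le t\\ s\text{ reads }i\text{ or }j}}\rho^{(t-s)/2}.
\]
Both $v_t$ and $\bar v_t$ vanish until one of the two slots is read. If the latest such step is $s$, both are at most $C\rho^{t-s}$. By Step 4 they also differ by at most $Cr$. Thus $|v_t|\le C\chi_t$ and $|v_t-\bar v_t|\le C\sqrt r\,\chi_t$. Equation~\eqref{eq:lin} gives
\begin{equation}
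\label{eq:swaprec}
\delta_t-\delta_{t-1}=-\eta_t(D_t\delta_{t-1}+v_t+y_t),\qquad
\delta_t=-\sum_{s\le t}\hat J_{t,s}\eta_s(v_s+y_s).
\end{equation}

Let $H_t=\sum_{s\le t}\eta_s|v_s|e^{-\mu(\tau_t-\tau_s)/2}$, so that $H_s\le e^{\mu(\tau_t-\tau_s)/2}H_t$ for $s\le t$. We prove by induction that
\begin{equation}
\label{eq:sens}
|\delta_t|\le2\Lambda H_t,\qquad \Bigl|\delta_t+\sum_{s\le t}J_{t,s}\eta_sv_s\Bigr|\le Cn^{-c}H_t .
\end{equation}
Assume the first bound before time $t$, and put $p_s=e^{-3\mu(\tau_t-\tau_s)/4}$. Summing over stretches,
\[
\sum_{s\le t}p_s\eta_s(|\delta_{s-1}|+|v_s|)\le CH_t,\qquad
\sum_{s\le t}p_s\eta_s\omega_s|\delta_{s-1}|\le Cn^{-c}H_t .
\]
We have $\rho\,p_{s+1}/p_s\le(1+\rho)/2$. Together with the first identity in Eq.~\eqref{eq:swaprec}, this gives
\[
\sum_{s\le t}p_s\mathcal M_s\le C\sum_{s<t}p_s|\delta_s-\delta_{s-1}|\le CH_t+Cn^{-\alpha}\sum_{s\le t}p_s\mathcal M_s .
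\]
Hence $\sum_sp_s\mathcal M_s\le CH_t$, and so $\sum_sp_s\eta_s|y_s|\le Cn^{-c}H_t$. Equations~\eqref{eq:swaprec} and~\eqref{eq:prop} now give the second bound in Eq.~\eqref{eq:sens}. It implies $|\delta_t|\le(\Lambda+Cn^{-c})H_t$, which closes the induction.

\emph{Step 6: the readout.}
Both outputs are within $\Lambda r$ of $\sum_tw_t\bar\theta_t$. Therefore
\[
Y(z)-Y(z')=\nabla\psi\Bigl(\sum_tw_t\bar\theta_t\Bigr)^{\!\top}\sum_tw_t\delta_t+O\Bigl(r\sum_t|w_t||\delta_t|\Bigr).
\]
Insert Eq.~\eqref{eq:sens}, replace $v$ by $\bar v$, and use $S(z)-S(z')=-\sum_sK_s\bar v_s$. The result is
\[
|R(z)-R(z')|\le Cn^{-c}\sum_s\bar K_s\chi_s\le Cn^{-c}(\kappa_i'+\kappa_j'),\qquad
\kappa_i'=\sum_{m\ge0}\rho^{m/2}\kappa_{i+mB}.
\]
Here indices are taken modulo $n$ under a single shuffle, and $\kappa_i=0$ for $i>M$ under reshuffling. In both cases $\norm{\kappa'}_p\le C\norm\kappa_p$ for $p=1,2$.

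The orders $z$ and $z^{ij}$ have the same law, and $R$ is bounded. Orders that are not good therefore add a negligible amount to $\norm{R(z)-R(z^{ij})}_{L^2}$. Lemma~\ref{lem:swap} and Eq.~\eqref{eq:mass} finish the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

The statistic $\tilde S=-\sum_tK_t\tilde X_t$ differs negligibly from $S$. After merging the steps that read the same slots, it is a local statistic with $\norm b_p\le C\norm\kappa_p$ for $p=1,2,\infty$. Its standard deviation is $\tO(\fs)$. By Proposition~\ref{prop:replay}, that of $Y-\tilde S$ is at most $Cn^{-c}\fs$. Standard deviation and distance to the space of additive functions are seminorms. Parts (i) and (ii) therefore follow from Lemma~\ref{lem:local}(i) and (ii).

Under the hypotheses of (iii), Lemma~\ref{lem:swap} gives $\max_i\norm{\Delta_i\tilde S}_{L^\infty}/\sigma\to0$. By Lemma~\ref{lem:local}(i) and (iii), $\sigma^{-2}\sum_i(\Delta_i\tilde S)^2\to1$ in $L^2$. A martingale difference array whose entries tend to zero uniformly and whose sums of squares tend to one in probability has asymptotically standard normal sums \citep{mcleish}. This applies to $(\tilde S-\E\tilde S)/\sigma$. Since $\Var(Y-\tilde S)=o(\sigma^2)$, part (iii) follows. \qed

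\subsection{Stationary approximation and the single-epoch formula}

For a fixed-clock optimizer, $u$ inherits boundedness, Lipschitz continuity and geometric forgetting from $U_t$ by letting $t\to\infty$.

\begin{lemma}
\label{lem:stationary}
Let a fixed-clock optimizer satisfy Assumptions~\ref{as:memory} and~\ref{as:steps}. For $\theta\in\Theta$ and $|x|\le1$,
\[
|h(\theta+x)-h(\theta)-Dh(\theta)x|\le C|x|^{1+c},
\]
and $Dh$ is H\"older continuous on $\Theta$. Suppose that $t\ge\ell$ and that the mean path lies in $\Theta$ before step $t$. With $\varepsilon=|\bar\theta_{t-1}-\theta|+n^{-\alpha}$,
\[
|X_t-\tilde u_t(\theta)|+|\E_0X_t-h(\theta)|\le C\varepsilon,\qquad \norm{A_t-Dh(\theta)}\le C\varepsilon^c .
\]
\end{lemma}

\begin{proof}
For small $x$, use Assumption~\ref{as:memory}(c) with $k=\lfloor\log(1/|x|)/(2\log L)\rfloor$, and use the Lipschitz bound off its event. For any path $\vartheta$ in $\Theta$ and $t\ge k$, the expected remainder in the first-order expansion of $U_t(\vartheta+x)$ is at most
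\[
C(\rho^k+L^k|x|)|x|\le C|x|^{1+c}.
\]
Take the constant path $\theta$ with independent batches, and let $t\to\infty$ along a subsequence on which the expected derivatives converge. This gives the expansion of $h$. The same bound applies to $\E_0U_t(\bar\theta+x)$, with derivative $A_t$, when $t\ge\ell$ and $|x|\ge1/n$.

The mean path moves by at most $Ln^{-\alpha}$ per step. Hence $|U_t(\bar\theta+x)-\tilde u_t(\theta+x)|\le C\varepsilon$ for $|x|\le1$, while $\E_0\tilde u_t$ differs negligibly from $h$. This gives the first comparison. For $\varepsilon\le1$, subtracting the two expansions at $|x|=\sqrt\varepsilon$ gives the second. For $\varepsilon>1$ it holds by boundedness. The same subtraction at two points of $\Theta$ shows that $Dh$ is H\"older continuous.
\end{proof}

We also need a covariance bound. Let $y_t$ and $y_s'$ be bounded functions of the last $\ell$ batches at steps $t$ and $s$, both of which forget as in Assumption~\ref{as:memory}(b) up to a constant. Taking non-additive parts preserves these properties. Replacing the shared batches in the later function shows that
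\[
|\Cov_0(y_t,y_s')|\le C\min\{\norm{y_t}_\infty,\rho^{\operatorname{dist}(s,t)}\}.
\]
The distance is $|s-t|$ under reshuffling and the cyclic distance modulo $n/B$ under a single shuffle. Consequently,
\begin{equation}
\label{eq:cov}
\frac1N\sum_{s\le N}|\Cov_0(y_t,y_s')|\le\frac C{N_*}\norm{y_t}_\infty^{1/2}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:epoch}]
Assumption~\ref{as:steps} holds with $\alpha=1/2$, and the first $\ell$ steps have total size $o(1)$. Lemma~\ref{lem:stationary} and the discrete Gr\"onwall inequality show, inductively, that the mean path stays in $\Theta$ and that $\bar\theta_t=\vartheta(t/N)+o(1)$. Since $\tau_N$ is bounded, Assumption~\ref{as:stable} holds. Applying the same two facts to the propagators, we have uniformly for $t\ge\ell$
\[
NK_t=\gamma(t/N)q(t/N)^\top+o(1),\qquad X_t=\tilde u_t(\vartheta(t/N))+o(1).
\]
The functions $\gamma,q,\vartheta$ are equicontinuous, and all sums over lags have uniformly geometric tails. Apart from $\tO(1)$ indices at the two ends, it follows that
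\[
Na_i(x)=-a_{i/n}(x)+o(1),\qquad
N^2\sum_s\Cov_0(K_tX_t^\perp,K_sX_s^\perp)=\bigl(\gamma^2q^\top\Gamma(\vartheta)q\bigr)(t/N)+o(1).
\]
Here $a_i$ on the left is the slot effect in Eq.~\eqref{eq:V}, and $a_{i/n}$ is the function in the corollary. The exceptional terms are bounded. Thus $N\Vp$ and $N\Vi$ are, up to $o(1)$, Riemann sums for the two terms of Eq.~\eqref{eq:epoch}. Since $\fs^2=O(1/N)$ and $\kappa_i=O(1/N)$, Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:floor}}
\label{app:floor}

\paragraph{Stability for every schedule.}
The norm $|x|_*^2=\int_0^\infty|e^{-\tau A}x|^2d\tau$ is uniformly equivalent to the Euclidean norm. It satisfies
\[
|x-\eta Ax|_*^2=|x|_*^2-\eta|x|^2+\eta^2|Ax|_*^2 .
\]
By Lemma~\ref{lem:stationary}, there is a $|\cdot|_*$-ball of fixed radius around $\theta_*$, contained in $\Theta$, with the following property. If $t\ge\ell$, the mean path has stayed in $\Theta$, and $\bar\theta_{t-1}$ lies in the ball, then
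\[
|\bar\theta_t-\theta_*|_*\le(1-c\eta_t)|\bar\theta_{t-1}-\theta_*|_*+C\eta_tn^{-\alpha},\qquad \norm{I-\eta_tA_t}_*\le1-c\eta_t .
\]
On bounded intervals of training time, the same lemma and Gr\"onwall's inequality keep $\bar\theta_t$ within $o(1)$ of $\vartheta(\tau_t)$. So the mean path is in the ball at some bounded training time, which we take to be at least one, and it remains there afterwards. Assumption~\ref{as:stable} follows, with new constants that we use to define $\bar K$.

We also obtain bounded numbers $\varepsilon_t=Ce^{-c\tau_t}+o(1)$, with $o(1)$ uniform in $t$, such that
\begin{equation}
\label{eq:settle}
|\bar\theta_t-\theta_*|+\norm{A_t-A}\le\varepsilon_t,\qquad |\tilde X_t-\tilde u_t(\theta_*)|\le\varepsilon_t\quad(t\ge\ell).
\end{equation}

\paragraph{Total weight.}
Put $q_*=A^{-\top}\nabla\psi(\theta_*)$, which is bounded. For fixed $T$, Eq.~\eqref{eq:converged} gives
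\[
\sum_{s:\tau_s\le T}\bar K_s\le C\sum_t|w_t|\min\{1,e^{-c(\tau_t-T)}\}\to0 .
\]
Hence $\sum_s\bar K_s\sqrt{\varepsilon_s}\to0$. Also $\sum_tw_t\bar\theta_t=\theta_*+o(1)$. Multiply the telescoping identity $\sum_{s\le t}\eta_sJ_{t,s}A_s=I-J_{t,0}$ by $w_t$, sum over $t$, and use Eq.~\eqref{eq:settle} to replace $A_s$ by $A$. This gives
\begin{equation}
\label{eq:response}
\sum_sK_s=q_*^\top+o(1).
\end{equation}

\paragraph{Lower bound.}
Define
\[
S_*=-\frac1N\sum_{t=\ell}^Nq_*^\top\tilde u_t(\theta_*),\qquad W=S_*^\perp .
\]
The statistic $W$ is local, with at most $N_*$ terms, each of size $O(1/N_*)$. It has no additive part.

Call step $t$ \emph{interior} if the slots it reads are more than $2\ell$ batches from slots $1$ and $M$. For an interior step, every window that overlaps its own occurs exactly $N/N_*$ times in $S_*$. By Eq.~\eqref{eq:stationary},
\[
\Cov_0(\tilde u_t(\theta_*),W)=-\Gamma(\theta_*)q_*/N_*
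\]
up to a negligible error. The remaining steps form a fraction $o(1)$ of all steps. By Eq.~\eqref{eq:mass}, their total weight $\sum\bar K_t$ is $\tO(n^{-\alpha})$. Equations~\eqref{eq:cov}, \eqref{eq:settle} and~\eqref{eq:response} therefore give
\[
\Var_0W=\frac{\sigma_*^2+o(1)}{N_*},\qquad \Cov_0(\tilde S,W)=\frac{\sigma_*^2+o(1)}{N_*}.
\]
By Lemma~\ref{lem:local}(i) with exponents $(1,\infty)$, passing to the shuffle law changes each quantity by $\tO(1/(nN_*))$. By Proposition~\ref{prop:replay} and Lemma~\ref{lem:swap},
\[
|\Cov(R,W)|\le\sum_i\norm{\Delta_iR}_{L^2}\norm{\Delta_iW}_{L^2}=\tO(n^{-c}/N_*).
\]
Since $\Var(Y-W)\ge0$,
\[
\Var Y\ge2\Cov(Y,W)-\Var W=\frac{\sigma_*^2-o(1)}{N_*}.
\]

\paragraph{Attainment.}
For constant $\eta$ and $w_t=1/N$, we have $\bar K_s\le C/N$ and $\fs^2=O(1/N_*)$. The identity
\[
\sum_{t=s}^{N-1}\eta A_{t+1}J_{t,s}=I-J_{N,s}
\]
and Eq.~\eqref{eq:settle} show that $NK_s-q_*^\top\to0$ whenever both $\tau_s$ and $\tau_N-\tau_s$ tend to infinity. Since $\eta N\to\infty$, the bounded quantities $\norm{NK_s\tilde X_s-q_*^\top\tilde u_s(\theta_*)}_\infty$ have average $o(1)$ over $s\ge\ell$. Equation~\eqref{eq:cov} then gives $\Var_0(S-S_*)=o(1/N_*)$.

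By stationarity and symmetry within batches, the slot effects of $S_*$ coincide except at $\tO(1)$ slots, and all are $O(1/N_*)$. Thus $\Vp(S_*)=\tO(N_*^{-2})$, while $\Vi(S_*)=\Var_0W$. Both forms are squared norms of orthogonal projections, so
\[
\Vp(S)=o(1/N_*),\qquad \Vi(S)=(\sigma_*^2+o(1))/N_* .
\]
Parts (i) and (ii) of Theorem~\ref{thm:main} complete the proof. \qed

\subsection{Proof of Proposition~\ref{prop:adam}}
\label{app:adam}

\paragraph{Part (i).}
The bias-corrected buffers are convex combinations of past gradients and squared gradients. The weights at lag $k$ lie between $(1-\beta_i)\beta_i^k$ and $\beta_i^k$. Each coordinate of $\sqrt{\hat v_t}$ is a weighted Euclidean norm, so it is Lipschitz in the gradient at lag $k$ with constant $\beta_2^{k/2}$. The denominator of the update is at least $\epsilon$. These facts give conditions (a) and (b). They also give Definition~\ref{def:clock}, with $u$ computed from infinite moving averages.

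For (c), take the event that every coordinate has squared gradient at least $\delta/2$ in one of the last $k$ batches. One batch achieves this for a given coordinate with probability at least $\delta/(2G^2)$. The event therefore fails with probability at most $d(1-\delta/(2G^2))^k$. On the event, all coordinates of $\sqrt{\hat v_t}$ are at least $c\beta_2^{k/2}$ throughout a ball of radius $c\beta_2^{k/2}$ around the path. The second derivative there is at most $C\beta_2^{-3k/2}$. Enlarging $L$ and $\rho$ gives (c).

\paragraph{A formula for $\Gamma_{jj}$.}
Fix a coordinate and drop its index. Weight decay adds a constant to $u$ and may be omitted. We allow the per-example gradient to have any law on $[-G,G]$, and all expectations below are under independent sampling. Put
\[
P(v)=\frac1{\sqrt v+\epsilon},\qquad F_x(m,v)=\bigl(\beta_1m+(1-\beta_1)x,\ \beta_2v+(1-\beta_2)x^2\bigr).
\]
Let $(m_t^\circ,v_t^\circ)$ be the state after $t$ independent batches, started from zero and without bias correction. The centered sum of expected updates from state $(m,v)$ is
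\[
\Psi(m,v)=m\Phi_1(v)+\Phi_2(v),
\]
where
\[
\Phi_1(v)=\sum_{t\ge0}\beta_1^t\E P(\beta_2^tv+v_t^\circ),\qquad
\Phi_2(v)=\sum_{t\ge0}\bigl(\E[m_t^\circ P(\beta_2^tv+v_t^\circ)]-\E u_0\bigr).
\]
The function $P$ is bounded and $\frac12$-H\"older on $\operatorname{Re}v\ge0$ and analytic in the interior. Comparison with a stationary start bounds the $t$th term of $\Phi_2$ by
\[
C\bigl(\beta_1^t+\min\{1,\beta_2^{t/2}(1+|v|)^{1/2}\}\bigr).
\]
So $\Phi_1$ and $\Phi_2$ are continuous on $[0,\infty)$ and analytic on $(0,\infty)$, and $\Phi_2(v)=O(\log v)$ as $v\to\infty$. Moreover, $\Phi_1$ is strictly decreasing.

Let $(m,v)$ be stationary, and let $g$ be the gradient of an independent batch with examples $z_1,\dots,z_B$. The martingale increment associated with the updates is
\[
Q=\Psi(F_g(m,v))-\E[\Psi(F_g(m,v))\mid m,v].
\]
The increment associated with their additive part is $\sum_{i\le B}\E[Q\mid z_i]$. In each case, the centered partial sums differ from the martingale by a bounded term. Hence
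\begin{equation}
\label{eq:gamma}
\Gamma_{jj}=\E\Bigl(Q-\sum_{i=1}^B\E[Q\mid z_i]\Bigr)^2 .
\end{equation}

\paragraph{Part (ii).}
Suppose that $\Gamma_{jj}=0$ and that the support of $g$ contains $x,y$ with $x^2>y^2$. By Eq.~\eqref{eq:gamma}, $\Psi(F_g(m,v))$ is almost surely a function of the batch plus a function of $(m,v)$. By continuity,
\begin{equation}
\label{eq:level}
\Psi(F_x(m,v))-\Psi(F_y(m,v))=C_0
\end{equation}
on the support of the stationary state, for some constant $C_0$. The left side is affine in $m$. Its coefficient of $m$ never vanishes, because $\beta_1>0$ and $\Phi_1$ is strictly decreasing. For $v>0$, Eq.~\eqref{eq:level} is therefore equivalent to $m=f(v)$ for an analytic function $f$.

The stationary support contains all states generated by histories with entries in $\{x,y\}$. Take such a state with $v>0$ and switch its entry at lag $k$. The ratio of the change in $m$ to the change in $v$ is
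\[
\frac{(1-\beta_1)\beta_1^k}{(1-\beta_2)\beta_2^k(x+y)},
\]
and this must converge to $f'(v)$ as $k\to\infty$.

If $\beta_1>\beta_2$, the ratio diverges, a contradiction. If $\beta_1<\beta_2$, then $f'$ vanishes on a set with an accumulation point in $(0,\infty)$. So $f$ is constant, although each switch changes $m$.

If $\beta_1=\beta_2$, these states lie on the line through $(x,x^2)$ and $(y,y^2)$. By analyticity, Eq.~\eqref{eq:level} holds on the whole part of this line where $v>0$. Both $F_x$ and $F_y$ preserve the line, and they differ by a fixed translation along it. Under repeated translation toward large $v$, the function $\Psi$ must therefore be constant or grow linearly. But
\[
P(v)\le\Phi_1(v)\le v^{-1/2}\sum_{t\ge0}\beta_1^{t/2},
\]
and $|m|$ is comparable to $v$ on the line for large $v$. Since $\Phi_2(v)=O(\log v)$, it follows that $|\Psi|$ is comparable to $\sqrt v$. This is again a contradiction.

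Thus $\Gamma_{jj}>0$ whenever $\Var(g^2)>0$. The expression in Eq.~\eqref{eq:gamma} is weakly continuous in the per-example law, since it is a uniform limit of integrals of continuous functions of finitely many independent draws. The laws on $[-G,G]$ with $\Var(g^2)\ge\delta$ form a weakly compact set. This gives the uniform lower bound.

\paragraph{Part (iii).}
Put $\zeta=1-\beta_2$ and $\sigma=\sigma_j$. Constants in this part do not depend on $\zeta$. Hoeffding's inequality gives $\Pr(v<\sigma^2/4)\le e^{-c/\zeta}$ for the stationary state.

Replace $P$ by a bounded function with two bounded derivatives that agrees with it on $[\sigma^2/4,\infty)$. Consider the difference between the old and new updates. Resampling the batch at lag $t$ changes this difference by at most $C(\beta_1^t+\beta_2^{t/2})e^{-c/\zeta}$ in $L^2$. Summing over $t$ shows that the replacement changes $Q$ by $O(\zeta)$ in $L^2$. We may therefore use the smooth $P$.

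For $v\in[0,G^2]$, we have $|\beta_2^tv+v_t^\circ-v|\le Ct\zeta$. Hence $\Phi_1(v)=P(v)/(1-\beta_1)+O(\zeta)$. Each gradient in $m_t^\circ$ has mean zero and contributes only $O(\zeta)$ to $v_t^\circ$. Hence $\E[m_t^\circ P'(\beta_2^tv+v_t^\circ)]=O(\zeta)$, and $\Phi_2'(v)=O(1)$. It follows that
\[
\Psi(F_g(m,v))=gP(v)+\frac{\beta_1mP(v)}{1-\beta_1}+\Phi_2(v)+O(\zeta),\qquad Q=gP(v)+O(\zeta).
\]
Since $g$ is additive in the examples of its batch, Eq.~\eqref{eq:gamma} gives
\[
\sqrt{\Gamma_{jj}}=\sigma\sqrt{\Var P(v)}+O(\zeta).
\]
Finally, $\Var v=\zeta\Var(g^2)/(2-\zeta)$ and $\E(v-\sigma^2)^4=O(\zeta^2)$. Taylor's theorem gives $\sqrt{\Var P(v)}=|P'(\sigma^2)|\sqrt{\Var v}+O(\zeta)$, where $|P'(\sigma^2)|=1/(2\sigma(\sigma+\epsilon)^2)$. Substituting and squaring proves Eq.~\eqref{eq:size}. \qed

\end{document}
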